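\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Fr}{\mathrm F}

\title{Differential Privacy of One Pass of Averaged\\
Stochastic Gradient Descent on Perturbed Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Objective perturbation protects a dataset by tilting its empirical risk with a single Gaussian vector. Known guarantees for inexact solvers either add a second noise or run the solver until its residual is smaller than the effect of one record. We prove that neither is necessary. One shuffled pass of constant-step stochastic gradient descent on the tilted objective, followed by tail averaging, has asymptotically the privacy profile of a single Gaussian gradient query. The guarantee is nonasymptotic, holds for worst-case data, and allows the order of the records to be published. It covers quasi-self-concordant losses of any Hessian rank, including logistic and softmax regression, once $n$ exceeds a squared condition number by a polylogarithmic factor. The release has the same limiting distribution as the exact perturbed minimizer, although its residual can exceed the effect of one record by a factor of $n^{1/3}$. The proof replaces convergence by a bound on the leverage of individual steps, and shows that shuffling and averaging together drive this leverage to one.
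\end{abstract}

\section{Introduction}\label{sec:intro}

Objective perturbation draws $z\sim\mathcal N(0,\sigma^2I_d)$ and publishes the minimizer $w^*(z)$ of $F(w;S)+\langle z,w\rangle$, where $F$ is a regularized empirical risk \citep{cms11,kst12}. Replacing a record changes $\nabla F$ by at most $G=O(1/n)$, and a shift of $z$ by that amount hides the change. An entire learning problem is thereby solved at roughly the privacy cost of one noisy gradient.

This reasoning uses the equation $\nabla F(w^*(z);S)=-z$, which an iterative solver satisfies only approximately. The usual repair is to solve very accurately and cover the remaining error with output noise \citep{iyengar19,bftt19,rkw23}. \citet{wa26} recently removed the second noise for full-batch gradient descent on generalized linear models (GLMs), by changing variables through the map from $z$ to the last iterate. Their iteration threshold still drives the residual $\|\nabla F+z\|$ below $G$. At the standard regularization level $n^{-1/2}$, their cost is $O(n^{3/2}\log n)$ gradient evaluations.

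Learning requires far less accuracy. A residual of order $n^{-1/2}$ is statistically sufficient, and one pass of stochastic gradient descent (SGD) reaches it. Is the output of that one pass already private, with no noise other than $z$?

We show that it is, and with asymptotically no loss in the privacy parameter. Shuffle the records, run
\[
 w_{j+1}=w_j-\eta\bigl(\nabla\ell(w_j;s_{\omega_j})+\mu w_j+z\bigr),\qquad j=0,\dots,n-1,
\]
with the same $z$ at every step, and publish the average $\bar w$ of the iterates after a short burn-in.

The quantity that controls privacy is the \emph{leverage} of a step: the shift of $z$ needed to cancel the effect on $\bar w$ of changing the gradient at that step. We normalize it so that the value one means that all steps count equally, as all records do for the exact minimizer. Leverage can be close to one long before the residual falls to the scale of the noise.

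\paragraph{Contributions.}
\begin{itemize}
\item \textbf{One pass at the privacy cost of one Gaussian query} (Theorem~\ref{thm:dp}). Let $\kappa$ be the condition number in \eqref{eq:constants}, and suppose $n$ exceeds $\kappa^2$ by a polylogarithmic factor. Up to an additive slack that enters only through logarithms, the privacy profile of $\bar w$ is at most that of a Gaussian mechanism with parameter
\[
 a=\Bigl(1+\widetilde O\bigl((\kappa^2/n)^{1/3}\bigr)\Bigr)\frac G\sigma
   +\widetilde O\Bigl(\frac{\kappa\sqrt{d_\mu}}n\Bigr).
\]
Here $d_\mu\le d$ always, and $d_\mu\le\kappa$ for log-linear models. The leading constant is exact. For smaller $n$, a total of $\widetilde O(\kappa^2)$ stochastic steps suffices.

\item \textbf{A privacy criterion that does not require convergence} (Theorem~\ref{thm:criterion}). A high-probability leverage bound gives a Gaussian privacy profile for any sampling order with equal participation and any number of steps. Under a random order the leverage is $1+o(1)$ (Theorem~\ref{thm:leverage}). Under an arbitrary order, the full average has leverage $O(L/\mu)$ with no iteration threshold (Proposition~\ref{prop:any-order}).

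\item \textbf{No first-order statistical loss} (Theorem~\ref{thm:residual}). The release has the limit law of the exact perturbed minimizer. For logistic regression it attains the usual private learning rate up to a logarithmic factor with exactly $n$ gradients, and without that factor with $O(n\log^3n)$ gradients.
\end{itemize}

Section~\ref{sec:setup} defines the mechanism. Section~\ref{sec:results} gives the results and outlines their proofs, and Section~\ref{sec:discussion} examines the role of each ingredient. The full proofs are in Appendices~\ref{app:privacy}--\ref{app:utility}.

\section{Related work}\label{sec:related}

\paragraph{Objective perturbation.}
\citet{cms11} and \citet{kst12} analyze the exact minimizer. \citet{rkw23} sharpen the accounting and, like \citet{agarwal23}, point out that the classical dimension-free argument needs GLM structure. \citet{iyengar19} add output noise to an approximate minimizer. With a variance-reduced solver, that approach needs $O(n\log n)$ gradients \citep{bftt19,rkw23}. \citet{cc26} also use output noise for inexact solves of their quadratic perturbation.

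The closest work is \citet{wa26}. We take from it the question of certifying a solver with the original perturbation alone, and the idea of comparing the solver's Jacobian with a frozen-Hessian recursion. Their comparison relies on geometric convergence of the iterates and their Hessians. For constant-step SGD neither sequence converges, and each sampled Hessian can be far from the mean.

\paragraph{Private learning in one pass.}
Output perturbation of shuffled SGD uses one draw \citep{wu17,pandey26}, but its noise is calibrated to the smallest curvature in every direction. \citet{fkt20} obtain optimal worst-case rates in linear time by adding noise across steps or phases. Single-epoch methods with correlated noise appear in \citet{kairouz21} and \citet{cgt24}. Amplification by iteration \citep{fmtt18,at22} uses fresh noise at each step. Statistically efficient private estimators are known through other constructions \citep{smith11,abl23}. We do not improve the minimax rates. Our result is that one pass suffices for the leading privacy constant and the curvature-adapted error of exact objective perturbation.

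\paragraph{Averaging and Gaussian analysis.}
That averaging turns SGD into an approximate inverse-Hessian filter is the insight of \citet{pj92}. Our third-derivative assumption is a form of the self-concordance used by \citet{bach10,bach14}. Products of step Jacobians were used to measure the influence of a sample by \citet{hara19}. Trading a parameter derivative for a Gaussian integration by parts is standard in Malliavin calculus \citep{fournie99}. We bound the resulting weight with the change of variables of \citet{ramer74}, and integrate the bound on the Gaussian quantile scale, as in \citet{bl96}.

\section{Setup}\label{sec:setup}

\subsection{Notation and assumptions}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\Fr$ for the Frobenius norm, and $\|v\|_B^2=v^\top Bv$. The letters $c,C$ denote positive universal constants. For $S=(s_1,\dots,s_n)$ and $\mu>0$, let
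\[
 F(w)=F(w;S)=\frac1n\sum_{i=1}^n\ell(w;s_i)+\frac\mu2\|w\|^2,\qquad w\in\R^d .
\]
Neighboring datasets differ in one record. The following conditions hold for all $w$ and $s$, with a constant $\tau\ge\mu$. The choice $\tau=dL$ makes both trace conditions vacuous.

\begin{assumption}[Lipschitz, convex and smooth]\label{ass:one}
The loss is $C^3$ in $w$, with $\|\nabla\ell\|\le L_\ell$, $0\preceq\nabla^2\ell\preceq(L-\mu)I$ and $\tr\nabla^2\ell\le\tau$.
\end{assumption}

\begin{assumption}[Quasi-self-concordance]\label{ass:two}
There is a matrix $B=B(w;s)$ with $0\preceq B\preceq\nabla^2\ell(w;s)+\mu I$ and $\tr B\le\tau$ such that
\[
 \bigl|\nabla^3\ell(w;s)[v_1,v_2,v_3]\bigr|\le M\|v_1\|_B\|v_2\|_B\|v_3\|
 \qquad\text{for all }v_1,v_2,v_3 .
\]
\end{assumption}

Set
\begin{equation}\label{eq:constants}
 G=\frac{2L_\ell}n,\qquad \kappa=\frac{L+ML_\ell}\mu,\qquad d_\mu=\min\{d,\tau/\mu\}.
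\end{equation}

\begin{example}\label{ex:losses}
Three families satisfy the assumptions.
\begin{enumerate}
\item \emph{Log-linear models.} Let $\ell(w;x,y)=\log\sum_{y'}e^{\langle w,\psi(x,y')\rangle}-\langle w,\psi(x,y)\rangle$ with $\|\psi\|\le\zeta$. The second and third derivatives are central moments of $\psi$. We may therefore take $B=\nabla^2\ell$, $L_\ell=M=2\zeta$ and $L=\tau=\mu+\zeta^2$. Then $d_\mu\le\kappa=1+5\zeta^2/\mu$ for any number of classes. For logistic regression with $\|x\|\le1$, take $\psi=yx/2$ and $\zeta=1/2$.
\item \emph{Other GLMs.} If Assumption~\ref{ass:one} holds, $\|x\|\le\zeta$, and the scalar loss has third derivative bounded by $L_3$, take $B=\mu xx^\top/\|x\|^2$ and $M=L_3\zeta^3/\mu$.
\item \emph{General losses.} If Assumption~\ref{ass:one} holds and the Hessian is $L_3$-Lipschitz, take $B=\mu I$, $M=L_3/\mu$ and $\tau=dL$.
\end{enumerate}
\end{example}

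For neighbors whose differing records are $s$ and $s'$, and for $\theta\in[0,1]$, the \emph{interpolated dataset} uses the loss $(1-\theta)\ell(\cdot;s)+\theta\ell(\cdot;s')$ in that position. Convex combinations of losses satisfy both assumptions: combine the matrices $B$ with the same weights and apply Cauchy--Schwarz.

A mechanism is $(\epsilon,\delta)$-differentially private if $\Pr_{S'}(E)\le e^\epsilon\Pr_S(E)+\delta$ for all neighbors $S,S'$ and all output events $E$. Let $\Phi$ be the standard normal distribution function. The Gaussian mechanism with sensitivity-to-noise ratio $a$ has the exact privacy profile \citep{bw18,drs22}
\begin{equation}\label{eq:gauss-profile}
 \delta_a(\epsilon)=\sup_{t\in\R}\bigl[\Phi(t+a)-e^\epsilon\Phi(t)\bigr]
 =\Phi\Bigl(\frac a2-\frac\epsilon a\Bigr)-e^\epsilon\Phi\Bigl(-\frac a2-\frac\epsilon a\Bigr).
\end{equation}
One query $\nabla F(w)+z$ has $a=G/\sigma$.

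\subsection{The mechanism}\label{subsec:mechanism}

Fix an integer $K\ge1$ and let $N=Kn$. An \emph{order} is a sequence $\omega=(\omega_0,\dots,\omega_{N-1})$ in which each of $1,\dots,n$ occurs exactly $K$ times. A \emph{random order} is uniform over all such sequences, so $K=1$ is one shuffled pass. The order is always independent of the data and of $z\sim\mathcal N(0,\sigma^2I_d)$.

Write $f_j(w)=\ell(w;s_{\omega_j})+\frac\mu2\|w\|^2$. Given $0<\eta\le1/L$ and a burn-in $0\le N_0<N$, put $m=N-N_0$ and compute
\begin{equation}\label{eq:sgd}
 w_0=0,\qquad w_{j+1}=w_j-\eta\bigl(\nabla f_j(w_j)+z\bigr),\qquad
 \bar w=\frac1m\sum_{j=N_0+1}^Nw_j .
\end{equation}
The mechanism releases $(\omega,\bar w)$. We abbreviate $h=\eta\mu$, $\rho=1-h$ and $q=1-h/2$.

Let $H_j=\nabla^2f_j(w_j)$, $A_j=I-\eta H_j$ and $\Theta_{j,k}=A_{j-1}\cdots A_k$, with $\Theta_{k,k}=I$. Then $\|\Theta_{j,k}\|\le\rho^{j-k}$. Define
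\begin{equation}\label{eq:P}
 P_k=\frac\eta m\sum_{j=\max\{k,N_0\}+1}^N\Theta_{j,k+1}\quad(0\le k<N),
 \qquad P=\sum_{k=0}^{N-1}P_k .
\end{equation}
By the chain rule, an infinitesimal change $g$ in the gradient at step $k$ moves $\bar w$ by $-P_kg$. Since $z$ enters every step, $\partial_z\bar w=-P$. The \emph{leverage} of the run is
\begin{equation}\label{eq:leverage}
 \Gamma=\max_{0\le k<N}\|W_k\|,\qquad W_k=NP^{-1}P_k,
\end{equation}
with $\Gamma=\infty$ if $P$ is singular. The matrices $W_k$ average to $I$, so $\Gamma\ge1$.

\section{Main results}\label{sec:results}

Assumptions~\ref{ass:one} and~\ref{ass:two} are in force throughout. We give the privacy theorem, then the two results from which it follows, and then the utility bounds.

\subsection{Privacy}

For $\sigma>0$ and a slack $\beta\in(0,1/4]$, set
\begin{equation}\label{eq:params}
 \Lambda=\log\frac{8Nd(1+\sigma/L_\ell)}\beta,\quad
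 \gamma=\Lambda\Bigl(\frac{\kappa^2}N\Bigr)^{1/3},\quad
 \eta=\frac1{\mu(\kappa N)^{2/3}},\quad
 N_0=2\Bigl\lceil\frac{6\Lambda}{\eta\mu}\Bigr\rceil .
\end{equation}

\begin{theorem}[Privacy of averaged SGD on a perturbed objective]\label{thm:dp}
There are universal constants $c,C>0$ with the following property. Suppose $\gamma\le c$, and run \eqref{eq:sgd} in random order with the parameters \eqref{eq:params}. Then for every $\epsilon\ge0$ the release $(\omega,\bar w)$ is $\bigl(\epsilon,\ \delta_a(\epsilon)+(2+e^\epsilon)\beta\bigr)$-differentially private, where
\begin{equation}\label{eq:a}
 a=(1+C\gamma)\frac G\sigma+\frac{C\kappa\sqrt{d_\mu\log(1/\beta)}}n .
\end{equation}
\end{theorem}

Thus $a=(1+o(1))G/\sigma$ whenever $\gamma\to0$ and $\kappa\sigma\sqrt{d_\mu\log(1/\beta)}=o(L_\ell)$. To illustrate, take one pass, hold $G/\sigma$ fixed, and let $d$ and $1/\beta$ be polynomial in $n$. For log-linear models with fixed $\zeta$, both conditions hold when $\mu\sqrt n/\log^{3/2}n\to\infty$. For general losses with bounded $\kappa$, they hold when $d=o(n^2/\log n)$. This is almost the whole range of dimensions in which $\|z\|$ is smaller than $L_\ell$.

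\begin{remark}[The leading constant is exact]\label{rem:sharp}
Let $d=K=1$ and $\ell(w;s)=sw$ with $|s|\le1$. Fix $\mu=L$ and $G/\sigma$, and take $M=0$ and $\beta=n^{-2}$. Let all records be zero except one, which is $+1$ in $S$ and $-1$ in $S'$. Then $P$ is deterministic and $-\bar w/P=z\pm W_k/n$, where $k$ is the position of that record. The numbers $W_k$ have mean one, and they are at most $1+o(1)$ by Theorem~\ref{thm:leverage} below. Hence $W_k\to1$ in probability, and the profile of this pair tends to $\delta_{G/\sigma}$ even when the order is hidden.
\end{remark}

\subsection{Leverage controls privacy}

Theorem~\ref{thm:dp} follows from the next two theorems with $\Gamma_0=1+C\gamma$, since $1/N\le\gamma$.

\begin{theorem}[Leverage criterion]\label{thm:criterion}
Let $0<\eta\le1/L$ and $0\le N_0<N$, and let the order have any distribution. Suppose that $\Pr_{\omega,z}(\Gamma>\Gamma_0)\le\beta/N$ for every interpolated dataset. Then the conclusion of Theorem~\ref{thm:dp} holds with
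\[
 a=\Bigl(1+\frac1N\Bigr)\Gamma_0\frac G\sigma
   +\frac{C\Gamma_0^2\kappa\sqrt{d_\mu\log(1/\beta)}}n .
\]
\end{theorem}

\begin{proof}[Proof sketch]
Changing $\theta$ has the same effect on $\bar w$ as moving $z$ along a vector field of length at most $\Gamma G$. Energy estimates for the linearized recursion bound the Frobenius norm of the derivative of this field. They also show that $1/\Gamma$ is globally Lipschitz, so the field can be cut off where the leverage is large. Gaussian integration by parts then bounds the rate of change of the probability $p$ of any output event by $a\,\Phi'(\Phi^{-1}(p))$. This is the rate for a Gaussian shifted at speed $a$. See Appendix~\ref{app:privacy}.
\end{proof}

\begin{theorem}[Leverage under a random order]\label{thm:leverage}
Under the hypotheses of Theorem~\ref{thm:dp}, every interpolated dataset satisfies $\Pr_{\omega,z}(\Gamma>1+C\gamma)\le\beta/N$.
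\end{theorem}

\begin{proof}[Proof sketch]
Let $H=\nabla^2F(w^*(z))$. If every $H_j$ equaled $H$, then $mHP_k$ would lie between $0$ and $I$, and $HP$ would be almost $I$. The true matrices differ from these by a martingale, a drift caused by sampling without replacement, and a term caused by the motion of the iterates. Quasi-self-concordance bounds the last term by the energy that the iterates dissipate. All three errors are $O(\Lambda\kappa\sqrt h)$, while the burn-in discards a fraction $O(\Lambda/(Nh))$ of the steps. The step size in \eqref{eq:params} balances these two quantities. See Appendix~\ref{app:leverage}.
\end{proof}

Averaging also yields a weaker bound that needs neither shuffling nor a minimum number of steps.

\begin{proposition}[Every order and every horizon]\label{prop:any-order}
Let $N_0=0$, $0<\eta\le1/L$ and $T=\eta N$. For every order, every interpolated dataset and every $z$,
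\[
 \frac{P+P^\top}2\succeq\frac T{2(1+LT)}\,I,\qquad \Gamma\le2(1+L/\mu).
\]
In particular, $z\mapsto\bar w$ is a diffeomorphism of $\R^d$, and Theorem~\ref{thm:criterion} applies with $\Gamma_0=2(1+L/\mu)$.
\end{proposition}

\subsection{Utility}

\begin{theorem}[Residual of the release]\label{thm:residual}
Under the hypotheses of Theorem~\ref{thm:dp}, for every dataset, with probability at least $1-\beta/N$,
\[
 \|\nabla F(\bar w)+z\|\le C\varrho,\qquad
 \varrho:=L_\ell\Lambda\kappa^{1/3}N^{-2/3}=L_\ell\sqrt{\Lambda\gamma/N}.
\]
On the same event, $F(\bar w)-\min F\le(\|z\|+C\varrho)^2/(2\mu)$.
\end{theorem}

For the next two statements the records are independent and identically distributed. Write $\mathcal R_0(w)=\E\,\ell(w;s)$ and $\mathcal R_\mu=\mathcal R_0+\frac\mu2\|\cdot\|^2$.

\begin{corollary}[Limit law]\label{cor:clt}
Fix the loss, the data distribution and $\mu$. Let $w_\circ$ minimize $\mathcal R_\mu$, and put $H_\circ=\nabla^2\mathcal R_\mu(w_\circ)$ and $\Sigma=\operatorname{Cov}\nabla\ell(w_\circ;s)$. Take $K=1$ and $\beta=n^{-2}$, and suppose $n\sigma^2\to\sigma_\infty^2\in[0,\infty)$. Then $a=(1+o(1))G/\sigma$, and
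\[
 \sqrt n\,(\bar w-w_\circ)\ \Longrightarrow\
 \mathcal N\bigl(0,\ H_\circ^{-1}(\Sigma+\sigma_\infty^2I)H_\circ^{-1}\bigr).
\]
The exact perturbed minimizer has the same limit.
\end{corollary}

Output perturbation calibrated to the sensitivity $G/\mu$, at the same privacy parameter, contributes $\sigma_\infty^2\mu^{-2}I$ to the covariance. Here the contribution is $\sigma_\infty^2H_\circ^{-2}$, which is smaller by a factor of up to $(L/\mu)^2$.

\begin{corollary}[Logistic regression]\label{cor:logistic}
Consider the logistic loss with $\|x\|\le1$ and $d\le n^2$. Fix $\epsilon\in(0,1]$, and set $\beta=n^{-2}/10$, $\sigma=12\sqrt{\log n}/(n\epsilon)$ and $\mu=\nu/\sqrt n+\sigma\sqrt d$. Choose either
\[
 K=1,\ \ \nu=C\log^{3/2}n
 \qquad\text{or}\qquad
 K=\lceil C\log^3n\rceil,\ \ \nu=1 .
\]
For all large $n$ the release is $(\epsilon,n^{-2})$-differentially private, and with probability at least $0.99$,
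\[
 \mathcal R_0(\bar w)-\min_{\|w\|\le1}\mathcal R_0(w)
 =O\Bigl(\frac\nu{\sqrt n}+\frac{\sqrt{d\log n}}{n\epsilon}\Bigr).
\]
\end{corollary}

\section{Discussion}\label{sec:discussion}

\subsection{Three ways to certify an inexact solver}

The table compares the available approaches for logistic regression, with $\mu$ of order $n^{-1/2}$ up to logarithmic factors.

\begin{center}\small
\begin{tabular}{llll}
\toprule
Approach & Solver & Second noise & Gradients\\
\midrule
\citet{bftt19,rkw23} & variance-reduced & yes & $O(n\log n)$\\
\citet{wa26} & full-batch & no & $O(n^{3/2}\log n)$\\
Theorem~\ref{thm:dp} & averaged SGD & no & $n$\\
\bottomrule
\end{tabular}
\end{center}

Our release is not close to the minimizer on the scale of $G$. Take the linear loss of Remark~\ref{rem:sharp} with equally many records $+1$ and $-1$. The residual is $(1-\mu P)z-\mu\sum_kP_ks_{\omega_k}$. The weights $\mu P_k$ have mean $(1+o(1))/n$, and the first $N_0/2$ of them are $o(1/n)$. The variance over the order is therefore $\Omega(N_0/n^2)=\Omega(n^{-4/3})$. So the residual has standard deviation $\Omega(n^{1/3}G)$, and output noise calibrated to the residual would dominate the objective perturbation.

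\subsection{The roles of averaging and shuffling}

\emph{Without averaging, the theorem fails.} Use the datasets of Remark~\ref{rem:sharp} with $\sigma=\Theta(\sqrt{\log n}/n)$, large enough that $\bar w$ is $(\epsilon,n^{-2})$-private. The last iterate satisfies
\[
 -\frac{\mu w_n}{1-\rho^n}=z\pm\frac{h\rho^{n-1-k}}{1-\rho^n},\qquad h=n^{-2/3}.
\]
Under $S$, this statistic exceeds $h/4$ whenever $z\ge0$ and the special record is among the last $\lfloor1/(2h)\rfloor$. That event has probability $\Omega(n^{-1/3})$. Under $S'$, the statistic exceeds $h/4$ with probability $\exp(-\Omega(n^{2/3}/\log n))$. The last iterate thus requires $\delta=\Omega(n^{-1/3})$ at every fixed $\epsilon$.

\emph{Without shuffling, the leverage can be of order $L/\mu$.} Fix $L$ and $\mu$, let $d=K=1$, and let $\sigma\to0$. Give a block of $\lceil1/h\rceil$ consecutive records in the middle of the pass the loss $0$. Give all other records the loss $(L-\mu)\log\cosh w$. Since $|w_j|\le|z|/\mu$, the curvature outside the block is $L-o(1)$. The block occupies a vanishing fraction of the pass, so $P\to1/L$ in probability. At the first step $k$ of the block, however, $mP_k\ge(1-e^{-1})/\mu$. Hence $\Gamma\ge L/(2\mu)$ with probability tending to one.

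\subsection{Scope}

The universal constants have not been optimized, and the analysis assumes exact arithmetic. We do not know whether the requirement $N\gtrsim\kappa^2$ is necessary. For a GLM with only a bounded third derivative, Example~\ref{ex:losses} gives $\kappa$ of order $\mu^{-2}$. For such losses and small $\mu$, the full-batch theorem of \citet{wa26} covers parameters that Theorem~\ref{thm:dp} does not.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2023)]{agarwal23} N.~Agarwal, S.~Kale, K.~Singh, and A.~Thakurta. Differentially private and lazy online convex optimization. \emph{COLT}, 2023.
\bibitem[Altschuler and Talwar(2022)]{at22} J.~Altschuler and K.~Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. \emph{NeurIPS}, 2022.
\bibitem[Avella-Medina et~al.(2023)]{abl23} M.~Avella-Medina, C.~Bradshaw, and P.-L. Loh. Differentially private inference via noisy optimization. \emph{Ann. Statist.}, 2023.
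\bibitem[Bach(2010)]{bach10} F.~Bach. Self-concordant analysis for logistic regression. \emph{Electron. J. Stat.}, 2010.
\bibitem[Bach(2014)]{bach14} F.~Bach. Adaptivity of averaged stochastic gradient descent to local strong convexity for logistic regression. \emph{JMLR}, 2014.
\bibitem[Bakry and Ledoux(1996)]{bl96} D.~Bakry and M.~Ledoux. L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Invent. Math.}, 1996.
\bibitem[Balle and Wang(2018)]{bw18} B.~Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. \emph{ICML}, 2018.
\bibitem[Bassily et~al.(2019)]{bftt19} R.~Bassily, V.~Feldman, K.~Talwar, and A.~Thakurta. Private stochastic convex optimization with optimal rates. \emph{NeurIPS}, 2019.
\bibitem[Chaudhuri et~al.(2011)]{cms11} K.~Chaudhuri, C.~Monteleoni, and A.~Sarwate. Differentially private empirical risk minimization. \emph{JMLR}, 2011.
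\bibitem[Choquette-Choo et~al.(2024)]{cgt24} C.~Choquette-Choo, A.~Ganesh, and A.~Thakurta. Optimal rates for $O(1)$-smooth DP-SCO with a single epoch and large batches. arXiv:2406.02716, 2024.
\bibitem[Cortild and Cartis(2026)]{cc26} D.~Cortild and C.~Cartis. Quadratic objective perturbation: Curvature-based differential privacy. arXiv:2605.05905, 2026.
\bibitem[Dong et~al.(2022)]{drs22} J.~Dong, A.~Roth, and W.~Su. Gaussian differential privacy. \emph{J. R. Stat. Soc. B}, 2022.
\bibitem[Feldman et~al.(2018)]{fmtt18} V.~Feldman, I.~Mironov, K.~Talwar, and A.~Thakurta. Privacy amplification by iteration. \emph{FOCS}, 2018.
\bibitem[Feldman et~al.(2020)]{fkt20} V.~Feldman, T.~Koren, and K.~Talwar. Private stochastic convex optimization: Optimal rates in linear time. \emph{STOC}, 2020.
\bibitem[Fourni\'e et~al.(1999)]{fournie99} E.~Fourni\'e, J.-M. Lasry, J.~Lebuchoux, P.-L. Lions, and N.~Touzi. Applications of Malliavin calculus to Monte Carlo methods in finance. \emph{Finance Stoch.}, 1999.
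\bibitem[Hara et~al.(2019)]{hara19} S.~Hara, A.~Nitanda, and T.~Maehara. Data cleansing for models trained with SGD. \emph{NeurIPS}, 2019.
\bibitem[Iyengar et~al.(2019)]{iyengar19} R.~Iyengar, J.~Near, D.~Song, O.~Thakkar, A.~Thakurta, and L.~Wang. Towards practical differentially private convex optimization. \emph{IEEE S\&P}, 2019.
\bibitem[Kairouz et~al.(2021)]{kairouz21} P.~Kairouz, B.~McMahan, S.~Song, O.~Thakkar, A.~Thakurta, and Z.~Xu. Practical and private (deep) learning without sampling or shuffling. \emph{ICML}, 2021.
\bibitem[Kifer et~al.(2012)]{kst12} D.~Kifer, A.~Smith, and A.~Thakurta. Private convex empirical risk minimization and high-dimensional regression. \emph{COLT}, 2012.
\bibitem[Pandey et~al.(2026)]{pandey26} S.~Pandey, P.~Sarkar, P.-L. Loh, and D.~Mukherjee. One-shot private confidence regions via resampling. arXiv:2610.08460, 2026.
\bibitem[Pisier(1986)]{pisier86} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, 1986.
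\bibitem[Polyak and Juditsky(1992)]{pj92} B.~Polyak and A.~Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.}, 1992.
\bibitem[Ramer(1974)]{ramer74} R.~Ramer. On nonlinear transformations of Gaussian measures. \emph{J. Funct. Anal.}, 1974.
\bibitem[Redberg et~al.(2023)]{rkw23} R.~Redberg, A.~Koskela, and Y.-X. Wang. Improving the privacy and practicality of objective perturbation for differentially private linear learners. \emph{NeurIPS}, 2023.
\bibitem[Smith(2011)]{smith11} A.~Smith. Privacy-preserving statistical estimation with optimal convergence rates. \emph{STOC}, 2011.
\bibitem[Sridharan et~al.(2008)]{sss08} K.~Sridharan, S.~Shalev-Shwartz, and N.~Srebro. Fast rates for regularized objectives. \emph{NeurIPS}, 2008.
\bibitem[Tropp(2012)]{tropp12} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
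\bibitem[Watkins and Arora(2026)]{wa26} A.~Watkins and R.~Arora. Differential privacy of gradient descent on perturbed objectives. arXiv:2610.02716, 2026.
\bibitem[Wu et~al.(2017)]{wu17} X.~Wu, F.~Li, A.~Kumar, K.~Chaudhuri, S.~Jha, and J.~Naughton. Bolt-on differential privacy for scalable stochastic gradient descent-based analytics. \emph{SIGMOD}, 2017.
\end{thebibliography}

\appendix

\section{Privacy from leverage}\label{app:privacy}

Fix a neighboring pair with differing records $s,s'$. For a given order, let $\mathcal K$ be the set of the $K$ steps that use the differing record. The iterates are $C^2$ functions of $(\theta,z)$, and the matrices $P_k$ are $C^1$. Sums over steps end at $N-1$ unless stated otherwise. Let $B_j\preceq H_j$ be the matrix of Assumption~\ref{ass:two} for $f_j$ at $w_j$, and let $J_j=\partial_zw_j$.

\subsection{The linearized recursion}

\begin{lemma}[Variation of constants]\label{lem:duhamel}
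Let $P_k,\Theta_{j,k}$ be built from a sequence $(H_j)$ as in Section~\ref{subsec:mechanism}, and let $P_k',\Theta_{j,k}'$ be built from another sequence $(H_j')$. Then
\[
 P_k'-P_k=\eta\sum_{i>k}P_i(H_i-H_i')\Theta_{i,k+1}' .
\]
\end{lemma}

\begin{proof}
Replacing one factor at a time gives
$\Theta_{j,k+1}'-\Theta_{j,k+1}=\eta\sum_{k<i<j}\Theta_{j,i+1}(H_i-H_i')\Theta_{i,k+1}'$.
Sum over $j$ as in \eqref{eq:P} and exchange the two sums.
\end{proof}

\begin{lemma}[Energy estimates]\label{lem:energy}
For every $k$ and $v$ we have $\|J_k\|\le1/\mu$, and
\begin{align}
 \eta\sum_{j\ge k}q^{-(j-k)}\|\Theta_{j,k}v\|_{H_j}^2&\le2\|v\|^2,\label{eq:energy1}\\
 \eta\sum_{j\ge k}q^{j-k}\|B_j^{1/2}J_j\|_\Fr^2&\le5d_\mu/\mu^2.\label{eq:energy2}
\end{align}
\end{lemma}

\begin{proof}
Since $\mu I\preceq H_j\preceq\eta^{-1}I$,
\begin{equation}\label{eq:dissipate}
 \|A_jv\|^2\le\|v\|^2-\eta\|v\|_{H_j}^2\le q\|v\|^2-\frac\eta2\|v\|_{H_j}^2 .
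\end{equation}
Apply this to $\Theta_{j,k}v$, multiply by $q^{-(j-k)-1}$, and telescope. This proves \eqref{eq:energy1}.

The recursion $J_{j+1}=A_jJ_j-\eta I$ with $J_0=0$ gives $\|J_j\|\le\eta/(1-\rho)=1/\mu$. For a unit vector $v$, expand the square and use $2\eta\rho/\mu+\eta^2\le2\eta/\mu$ to get
\[
 \|J_{j+1}v\|^2\le\|J_jv\|^2-\eta\|J_jv\|_{H_j}^2+2\eta/\mu .
\]
The weights $q^{j-k}$ decrease and sum to at most $2/h$. Hence $\eta\sum_{j\ge k}q^{j-k}\|J_jv\|_{H_j}^2\le5/\mu^2$. Summing over an orthonormal basis bounds the left side of \eqref{eq:energy2} by $5d/\mu^2$. Since $\|B_j^{1/2}J_j\|_\Fr^2\le\tau/\mu^2$, that side is also at most $2\tau/\mu^3$.
\end{proof}

\subsection{A Lipschitz transport field}

\begin{lemma}[Derivatives of the leverage matrices]\label{lem:derivatives}
Let $\lambda=4M\sqrt{d_\mu}/\mu$. Wherever $P$ is invertible, for every $k$ and every fixed vector $v$,
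\[
 \|\partial_z(W_kv)\|_\Fr\le2\Gamma^2\lambda\|v\|,\qquad
 \|\partial_\theta W_k\|\le8\Gamma^2K\kappa .
\]
\end{lemma}

\begin{proof}
Let a dot denote a directional derivative. Lemma~\ref{lem:duhamel} and the product rule give
\begin{equation}\label{eq:Wdot}
 Y_k:=NP^{-1}\dot P_k=-\eta\sum_{i>k}W_i\dot H_i\Theta_{i,k+1},\qquad
 \dot W_k=Y_k-\frac1N\sum_lY_lW_k .
\end{equation}
Put $v_i=\Theta_{i,k+1}v$.

In a direction $\dot z$ we have $\dot H_iv_i=\nabla^3f_i(w_i)[J_i\dot z,v_i,\cdot]$. By Assumption~\ref{ass:two}, this linear map of $\dot z$ has Frobenius norm at most $M\|B_i^{1/2}J_i\|_\Fr\|v_i\|_{H_i}$. Apply Cauchy--Schwarz with the reciprocal weights of \eqref{eq:energy1} and \eqref{eq:energy2}. The map $\dot z\mapsto Y_kv$ then has Frobenius norm at most
\[
 \Gamma M\sqrt{10d_\mu}\,\|v\|/\mu\le\Gamma\lambda\|v\| .
\]
Use this for $Y_kv$ and for each $Y_l(W_kv)$ in \eqref{eq:Wdot}. As $\Gamma\ge1$, the first claim follows.

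For the $\theta$ direction, write
\[
 g_l=\nabla\ell(w_l;s')-\nabla\ell(w_l;s),\qquad
 \Delta_l=\nabla^2\ell(w_l;s')-\nabla^2\ell(w_l;s),
\]
so that $\|g_l\|\le2L_\ell$ and $\|\Delta_l\|\le L$. Then
\[
 \dot w_i=-\eta\sum_{l\in\mathcal K,\,l<i}\Theta_{i,l+1}g_l,\qquad
 \dot H_iv_i=\nabla^3f_i(w_i)[\dot w_i,v_i,\cdot]+\mathbf 1_{\{i\in\mathcal K\}}\Delta_iv_i .
\]
By \eqref{eq:energy1} and the triangle inequality, $(\eta\sum_i\|\dot w_i\|_{H_i}^2)^{1/2}\le2\sqrt2K\eta L_\ell$. Cauchy--Schwarz now gives
\[
 \|Y_k\|\le\Gamma(4K\eta ML_\ell+K\eta L)\le4\Gamma K\kappa,
\]
where we used $\eta\mu\le1$. The second claim follows from \eqref{eq:Wdot}.
\end{proof}

\begin{lemma}[Cutoff]\label{lem:cutoff}
Let $\chi=\min\{1,(2\Gamma_0/\Gamma-1)_+\}$ and $b=128\,\Gamma_0^2\kappa\sqrt{d_\mu}/n$. Then $\chi$ is continuous, equals one on $\{\Gamma\le\Gamma_0\}$, and is $Nb$-Lipschitz in $\theta$. For every $\theta$ and $\omega$ there is a Lipschitz field $z\mapsto V(z)$ such that
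\[
 \chi\,\partial_\theta\bar w=(\partial_z\bar w)V,\qquad
 \|V\|\le\Gamma_0G,\qquad
 \|\partial_zV\|_\Fr\le b\ \text{ almost everywhere}.
\]
\end{lemma}

\begin{proof}
Since $P_{N-1}=(\eta/m)I$, we have $1/\Gamma\le\sigma_{\min}(P)/\eta$. Thus $1/\Gamma$ is continuous and vanishes where $P$ is singular. Elsewhere, Lemma~\ref{lem:derivatives} shows that it is locally Lipschitz, with derivative bounded by $2\lambda$ in $z$ and by $8K\kappa$ in $\theta$. By continuity these Lipschitz bounds are global. Consequently $\chi$ has Lipschitz constants $4\Gamma_0\lambda$ in $z$ and $16\Gamma_0K\kappa\le Nb$ in $\theta$.

Where $P$ is invertible, define $u=\frac1N\sum_{k\in\mathcal K}W_kg_k$. Then
\[
 \partial_\theta\bar w=-\sum_{k\in\mathcal K}P_kg_k=(\partial_z\bar w)u,
 \qquad\|u\|\le\Gamma G .
\]
We have $\partial_zg_k=\Delta_kJ_k$. Also $\|\Delta_k\|_\Fr\le2L\sqrt{d_\mu}$, because $\|\nabla^2\ell\|_\Fr^2\le\min\{dL^2,L\tau\}\le L^2d_\mu$. Lemma~\ref{lem:derivatives} therefore gives
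\[
 \|\partial_zu\|_\Fr\le\frac1n\Bigl(4\Gamma^2\lambda L_\ell+\frac{2\Gamma L\sqrt{d_\mu}}\mu\Bigr)
 \le\frac{16\Gamma^2\kappa\sqrt{d_\mu}}n .
\]

Set $V=\chi u$, and set $V=0$ where $P$ is singular. The inequality $\chi\Gamma\le\Gamma_0$ gives $\|V\|\le\Gamma_0G$. The field vanishes outside the closed set $\{\Gamma\le2\Gamma_0\}$, near which $u$ is $C^1$, so $V$ is locally Lipschitz. Almost everywhere on that set,
\[
 \|\partial_zV\|_\Fr\le\|\partial_zu\|_\Fr+\|u\|\,\|\nabla_z\chi\|
 \le\frac{64\Gamma_0^2\kappa\sqrt{d_\mu}}n+8\Gamma_0^2G\lambda\le b .
\]
In particular $V$ is globally $b$-Lipschitz.
\end{proof}

\subsection{A Gaussian estimate}

Let $\mathcal I=\Phi'\circ\Phi^{-1}$ be the Gaussian isoperimetric function, and write $p_*=\min\{p,1-p\}$. The function $\mathcal I$ is concave and symmetric about $1/2$, and $\mathcal I(p)\sim p\sqrt{2\log(1/p)}$ as $p\to0$. Hence
\begin{equation}\label{eq:iso}
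 \mathcal I(p)\ge c\,p_*\sqrt{\log(2/p_*)},\qquad 0<p<1 .
\end{equation}

\begin{lemma}[Nearly constant fields]\label{lem:gauss}
Let $X\sim\mathcal N(0,I_d)$ be independent of $\omega$. For each $\omega$, let $V:\R^d\to\R^d$ be Lipschitz, with $\|V\|\le a_0$ and $\|\partial V\|_\Fr\le b$ almost everywhere. Put $\mathcal S=\langle X,V(X)\rangle-\operatorname{div}V(X)$. Then every random variable $\phi\in[0,1]$ with mean $p\in(0,1)$ satisfies
\[
 \E[\phi\,\mathcal S]\le\Bigl(a_0+Cb\sqrt{\log(2/p_*)}\Bigr)\mathcal I(p).
\]
\end{lemma}

\begin{proof}
Let $v_0=\E[V(X)\mid\omega]$ and $V_1=V-v_0$. Then $\mathcal S=\langle X,v_0\rangle+\mathcal S_1$, where $\mathcal S_1=\langle X,V_1\rangle-\operatorname{div}V_1$.

\emph{The constant part.} Among $[0,1]$-valued variables with a given mean, the correlation with a linear function of $X$ is maximized by the indicator of a half-space. Thus $\E[\phi\langle X,v_0\rangle\mid\omega]\le a_0\mathcal I(\E[\phi\mid\omega])$. By concavity, the expectation of the right side is at most $a_0\mathcal I(p)$.

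\emph{An exponential moment.} Condition on $\omega$ and let $t=\pm1/(2b)$. The map $x\mapsto x-tV_1(x)$ is a bi-Lipschitz bijection, since $tV_1$ is a contraction. Changing variables in the Gaussian integral gives
\[
 \E\Bigl[\det(I-t\,\partial V_1)\exp\bigl(t\langle X,V_1\rangle-t^2\|V_1\|^2/2\bigr)\Bigr]=1 .
\]
For $\|A\|\le1/2$, the logarithmic series and the bound $|\tr A^k|\le\|A\|_\Fr^2\|A\|^{k-2}$ for $k\ge2$ give $\log\det(I-A)\ge-\tr A-\|A\|_\Fr^2$. Hence
\[
 \E\exp\Bigl(\pm\frac{\mathcal S_1}{2b}-\frac{\|V_1\|^2}{8b^2}\Bigr)\le e^{1/4}.
\]
Let $X'$ be an independent copy of $X$, and let $g$ be a standard normal scalar. Lemma~\ref{lem:pisier} gives
\[
 \E\exp\frac{\|V_1\|^2}{8b^2}
 \le\E\exp\frac{\pi^2\|\partial V(X)X'\|^2}{32b^2}
 \le\E\exp\frac{\pi^2g^2}{32}
 =\Bigl(1-\frac{\pi^2}{16}\Bigr)^{-1/2}<2 .
\]
The middle step is Jensen's inequality, since the squared singular values of $\partial V/b$ sum to at most one. By Cauchy--Schwarz, the last two displays imply $\E\exp(\pm\mathcal S_1/(4b))\le2$. This bound also holds after averaging over $\omega$.

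\emph{The fluctuating part.} Jensen's inequality under the probability weight $\phi/p$ gives $\E[\phi\,\mathcal S_1]\le4bp\log(2/p)$. Integration by parts shows that $\E\mathcal S_1=0$. We may therefore apply the same bound to $1-\phi$ and $-\mathcal S_1$, which yields $\E[\phi\,\mathcal S_1]\le4bp_*\log(2/p_*)$. Now use \eqref{eq:iso}.
\end{proof}

\subsection{The differential privacy guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Let $\phi(\omega,w)\in[0,1]$ be smooth and compactly supported in $w$. Define
\[
 p(\theta)=\E[\chi\,\phi(\omega,\bar w)],\qquad
 \tilde p(\theta)=\E[\phi(\omega,\bar w)] .
\]
By hypothesis, $p\le\tilde p\le p+\beta/N$.

The integrand of $p$ is uniformly Lipschitz in $\theta$. So $p$ is Lipschitz, and we may differentiate under the expectation for almost every $\theta$. Lemma~\ref{lem:cutoff} and Gaussian integration by parts give
\[
 p'=\E[\phi\,\partial_\theta\chi]+\E\bigl\langle\nabla_z[\phi(\omega,\bar w)],V\bigr\rangle
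 =\E[\phi\,\partial_\theta\chi]
  +\E\Bigl[\phi\Bigl(\frac{\langle z,V\rangle}{\sigma^2}-\operatorname{div}V\Bigr)\Bigr].
\]
Where $\chi$ takes its maximum value one, its derivative vanishes if it exists. The first term is therefore at most $Nb\cdot\beta/N=b\beta$.

Suppose $\beta\le p\le1-\beta$, so that $\tilde p/p\le1+1/N$. Apply Lemma~\ref{lem:gauss} to the field $x\mapsto V(\sigma x)/\sigma$ and to the variable $(p/\tilde p)\phi$, whose mean is $p$. Since $\beta\le C\mathcal I(p)$ by \eqref{eq:iso},
\[
 p'\le b\beta+\Bigl(1+\frac1N\Bigr)\Bigl(\frac{\Gamma_0G}\sigma+Cb\sqrt{\log(2/\beta)}\Bigr)\mathcal I(p)
 \le a\,\mathcal I(p),
\]
with $a$ as in the theorem.

Let $\hat p$ be $p$ clipped to $[\beta,1-\beta]$. Then $\Phi^{-1}(\hat p)$ is Lipschitz, with derivative at most $a$ almost everywhere. By \eqref{eq:gauss-profile},
\[
 \hat p(1)\le\Phi\bigl(\Phi^{-1}(\hat p(0))+a\bigr)\le e^\epsilon\hat p(0)+\delta_a(\epsilon).
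\]
Since $\tilde p(1)\le\hat p(1)+2\beta$ and $\hat p(0)\le\tilde p(0)+\beta$, we obtain
\[
 \E_{S'}\phi\le e^\epsilon\,\E_S\phi+\delta_a(\epsilon)+(2+e^\epsilon)\beta .
\]
The indicator of any Borel event is a limit of such functions $\phi$ in $L^1$ of the sum of the two output laws. The inequality therefore holds for all events.
\end{proof}

\subsection{Arbitrary orders}

The following argument is of the kind known in control theory as a passivity estimate.

\begin{proof}[Proof of Proposition~\ref{prop:any-order}]
Fix $v$ and let $p_k=NP_k^\top v$, with $p_N=0$. Then $p_k=\eta v+A_{k+1}p_{k+1}$, where terms containing $p_N$ are read as zero. By \eqref{eq:dissipate},
\[
 \|p_k\|^2-2\eta\langle v,p_k\rangle\le\|p_k-\eta v\|^2
 \le\|p_{k+1}\|^2-\eta\|p_{k+1}\|_{H_{k+1}}^2 .
\]
Summing over $k$ gives
\[
 \mathcal E:=\|p_0\|^2+\eta\sum_{k\ge1}\|p_k\|_{H_k}^2\le2T\langle v,Pv\rangle .
\]
Summing the recursion itself gives $Tv=p_0+\eta\sum_{k\ge1}H_kp_k$. Since $\|H_kp_k\|\le\sqrt L\|p_k\|_{H_k}$, Cauchy--Schwarz yields $T^2\|v\|^2\le(1+LT)\mathcal E$. The two inequalities prove the lower bound on $P+P^\top$.

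It follows that $\|P^{-1}\|\le2(1+LT)/T$. By \eqref{eq:P}, $N\|P_k\|\le\min\{T,1/\mu\}$, so $\Gamma\le2(1+L/\mu)$. Finally, $z\mapsto-\bar w$ is $C^1$ and strongly monotone on $\R^d$, and is therefore a diffeomorphism.
\end{proof}

\section{Leverage under a random order}\label{app:leverage}

Let $N_1=N_0/2$ and $r=\Lambda L_\ell\sqrt h/\mu$. The parameters \eqref{eq:params} satisfy
\begin{equation}\label{eq:relations}
 \kappa\sqrt h=\frac1{Nh}=\frac\gamma\Lambda,\qquad
 \eta L\le\kappa h\le\gamma,\qquad Mr\le\gamma,\qquad N_0\le14\gamma N .
\end{equation}
For small $c$, it follows that $\eta L\le1/4$, $m\ge N/2$ and $e^{-\Lambda}\le1/N\le h$.

Fix an interpolated dataset. By Markov's inequality, $\|z\|\le\sigma\sqrt{2dN/\beta}$ except with probability $\beta/(2N)$. Fix such a $z$, and let $w^*$ solve $\nabla F(w^*)=-z$. Then $\|w^*\|\le(L_\ell+\|z\|)/\mu\le e^\Lambda L_\ell/\mu$.

This appendix and the next use at most $8N$ concentration events, each failing with probability at most $2de^{-3\Lambda}$. Their total failure probability is at most $\beta/(2N)$. We work on their intersection, which together with the bound on $z$ has probability at least $1-\beta/N$.

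\subsection{The trajectory}

\begin{lemma}[Consequences of quasi-self-concordance]\label{lem:qsc}
Let $f$ be one of the $f_j$, or $F$. For $w,x\in\R^d$, put $g=\nabla f(w+x)-\nabla f(w)$ and $D=\langle x,g\rangle$. Then
\[
 \mu\|x\|^2\le D,\qquad\|g\|^2\le LD,\qquad\|g-\nabla^2f(w)x\|\le MD .
\]
If $M\|x\|\le1$, then also $D\le3\|x\|_{\nabla^2f(w)}^2$ and, for every $v$,
\[
 \bigl\|(\nabla^2f(w+x)-\nabla^2f(w))v\bigr\|\le2M\sqrt D\,\|v\|_{\nabla^2f(w+x)} .
\]
\end{lemma}

\begin{proof}
Let $H(t)=\nabla^2f(w+tx)$. Then $g=\int_0^1H(t)x\,dt$ and $D=\int_0^1\|x\|_{H(t)}^2dt$, which gives the first two bounds. Assumption~\ref{ass:two} gives
\[
 \|H'(t)v\|\le M\|x\|_{H(t)}\|v\|_{H(t)},\qquad
 |v^\top H'(t)v|\le M\|x\|\,\|v\|_{H(t)}^2 .
\]
The first of these, with $v=x$, bounds the Taylor remainder by $MD$. If $M\|x\|\le1$, the second gives $H(t)\preceq3H(t')$ for all $t,t'\in[0,1]$. This proves the upper bound on $D$. Integrating the first inequality and applying Cauchy--Schwarz proves the last claim.
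\end{proof}

Regard the $N$ copies of the records as distinct items in a uniform permutation. Let $\mathcal F_j$ be generated by the first $j$ items. The iterate $w_j$ and the products $\Theta_{j,k}$ are $\mathcal F_j$-measurable. Define
\begin{gather*}
 H=\nabla^2F(w^*),\qquad H_j^*=\nabla^2f_j(w^*),\qquad X_j=H-H_j^*,\qquad
 \xi_j=\nabla f_j(w^*)+z,\\
 e_j=w_j-w^*,\qquad D_j=\langle e_j,\nabla f_j(w_j)-\nabla f_j(w^*)\rangle .
\end{gather*}
The sequences $(\xi_j)$ and $(X_j)$ are random permutations of fixed lists that sum to zero, with $\|\xi_j\|\le2L_\ell$ and $\|X_j\|\le L$. Their conditional means $\bar\xi_j$ and $\bar X_j$ given $\mathcal F_j$ are the averages of their last $N-j$ terms. Also $\|\xi_j-\bar\xi_j\|\le2L_\ell$ and $\|X_j-\bar X_j\|\le L$. Lemma~\ref{lem:azuma} gives
\begin{equation}\label{eq:drift}
 \frac{\|\bar\xi_j\|}{L_\ell}+\frac{\|\bar X_j\|}L\le C\sqrt{\frac\Lambda{N-j}},
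 \qquad\text{hence}\qquad
 \sum_j\Bigl(\frac{\|\bar\xi_j\|^2}{L_\ell^2}+\frac{\|\bar X_j\|^2}{L^2}\Bigr)\le C\Lambda^2 .
\end{equation}

\begin{lemma}[Distance and dissipation]\label{lem:trajectory}
For all $N_1\le k\le N$,
\[
 \|e_k\|\le Cr,\qquad
 \eta\sum_{j\ge k}q^{j-k}D_j\le Cr^2,\qquad
 \eta\sum_{j\ge N_0}D_j\le C(r^2+N\eta^2L_\ell^2).
\]
\end{lemma}

\begin{proof}
We have $e_{j+1}=e_j-\eta(\nabla f_j(w_j)-\nabla f_j(w^*))-\eta\xi_j$. Lemma~\ref{lem:qsc} and $\eta L\le1/4$ give
\[
 \|e_{j+1}\|^2\le\|e_j\|^2-\tfrac32\eta D_j-2\eta\langle\xi_j,e_j\rangle+8\eta^2L_\ell^2 .
\]
Let $U_j=-2\eta\langle\xi_j-\bar\xi_j,e_j\rangle$. Since $D_j\ge\mu\|e_j\|^2$, we have $-2\eta\langle\bar\xi_j,e_j\rangle\le\eta D_j/2+2\eta\|\bar\xi_j\|^2/\mu$. Using $D_j\ge\mu\|e_j\|^2$ once more,
\begin{equation}\label{eq:lyapunov}
 \|e_{j+1}\|^2+\frac{\eta D_j}4\le q\|e_j\|^2+\Xi_j,\qquad
 \Xi_j:=U_j-\frac{\eta D_j}4+8\eta^2L_\ell^2+\frac{2\eta\|\bar\xi_j\|^2}\mu .
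\end{equation}

Fix deterministic weights $\alpha_j\in[0,1]$ and let $t=\mu/(32\eta L_\ell^2)$. The variable $U_j$ is conditionally centered, and $|U_j|\le4\eta L_\ell\|e_j\|$. Hoeffding's lemma gives
\[
 \log\E[e^{t\alpha_jU_j}\mid\mathcal F_j]\le8t^2\alpha_j^2\eta^2L_\ell^2\|e_j\|^2
 \le t\alpha_j\eta\mu\|e_j\|^2/4 .
\]
Therefore $\E\exp\bigl(t\sum_j\alpha_j(U_j-\eta D_j/4)\bigr)\le1$. Except with probability $e^{-3\Lambda}$, the sum in the exponent is at most $3\Lambda/t\le96r^2$. Together with \eqref{eq:drift}, this yields
\begin{equation}\label{eq:weighted}
 \sum_j\alpha_j\Xi_j\le Cr^2+8\eta^2L_\ell^2\sum_j\alpha_j .
\end{equation}
If $\sum_j\alpha_j\le2/h$, the right side is at most $Cr^2$.

First take $\alpha_j=q^{k-1-j}\mathbf 1_{\{j<k\}}$. Unrolling \eqref{eq:lyapunov} gives $\|e_k\|^2\le q^k\|w^*\|^2+Cr^2$. For $k\ge N_1$ we have $q^k\le e^{-3\Lambda}$, so $q^k\|w^*\|^2\le e^{-\Lambda}L_\ell^2/\mu^2\le r^2$. This proves the first bound.

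Next take $\alpha_j=q^{j-k}\mathbf 1_{\{j\ge k\}}$, or take $k=N_0$ and $\alpha_j=\mathbf 1_{\{j\ge k\}}$. These weights are nonincreasing on $j\ge k$. Summing \eqref{eq:lyapunov} against them gives $\frac\eta4\sum_j\alpha_jD_j\le\|e_k\|^2+\sum_j\alpha_j\Xi_j$. The remaining two bounds follow from \eqref{eq:weighted}.
\end{proof}

By \eqref{eq:relations}, for small $c$ we have $M\|e_k\|\le1$ for all $k\ge N_1$.

\subsection{Comparison with a frozen Hessian}

\begin{proof}[Proof of Theorem~\ref{thm:leverage}]
\emph{The frozen model.} Let $A=I-\eta H$, and let $\tilde P_k$ be the matrix \eqref{eq:P} with every $H_j$ replaced by $H$. Summing the geometric series gives
\[
 Q_k:=mH\tilde P_k=A^{(N_0-k)_+}-A^{N-k}.
\]
Hence
\begin{equation}\label{eq:Q}
 0\preceq Q_k\preceq\rho^{(N_0-k)_+}I,\qquad
 \frac1m\sum_kQ_k=I-\frac1m\sum_{j=N_0+1}^NA^j .
\end{equation}
Lemma~\ref{lem:duhamel}, with the frozen sequence as the unprimed one, gives
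\[
 mHP_k=Q_k+E_k,\qquad E_k=\eta\sum_{i>k}Q_i(H-H_i)\Theta_{i,k+1}.
\]
We show that $\|E_k\|\le C\gamma$ by splitting
\[
 H-H_i=(X_i-\bar X_i)+\bar X_i+(H_i^*-H_i).
\]

\emph{The martingale.} The terms $\eta Q_i(X_i-\bar X_i)\Theta_{i,k+1}$ are martingale differences of norm at most $\eta L\rho^{i-k-1}$. By Lemma~\ref{lem:azuma}, their sum has norm at most $5\eta L\sqrt{\Lambda/h}\le5\gamma$.

\emph{The drift.} By Cauchy--Schwarz and \eqref{eq:drift},
\[
 \eta\sum_{i>k}\|\bar X_i\|\rho^{i-k-1}\le C\eta L\Lambda/\sqrt h\le C\gamma .
\]

\emph{The motion of the iterates.} For $i<N_1$ we have $\|Q_i\|\le\rho^{N_1}\le e^{-6\Lambda}$ and $\|H_i^*-H_i\|\le L$. These steps contribute at most $\kappa e^{-6\Lambda}\le\gamma$.

For the later steps, let $k'=\max\{k+1,N_1\}$. Given a unit vector $v$, put $v'=\Theta_{k',k+1}v$, so that $\|v'\|\le1$. Lemma~\ref{lem:qsc} and Cauchy--Schwarz give
\begin{align*}
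 \eta\sum_{i\ge k'}\|(H_i^*-H_i)\Theta_{i,k'}v'\|
 &\le2M\Bigl(\eta\sum_{i\ge k'}q^{i-k'}D_i\Bigr)^{1/2}
      \Bigl(\eta\sum_{i\ge k'}q^{-(i-k')}\|\Theta_{i,k'}v'\|_{H_i}^2\Bigr)^{1/2}\\
 &\le CMr\le C\gamma,
\end{align*}
where the second line uses Lemma~\ref{lem:trajectory} and \eqref{eq:energy1}.

\emph{Assembly.} By \eqref{eq:Q}, $\|HP-I\|\le\rho^{N_0}+(N/m)\max_k\|E_k\|\le C\gamma$. For small $c$, the matrix $P$ is therefore invertible, and
\[
 \|W_k\|=\frac Nm\bigl\|(HP)^{-1}(Q_k+E_k)\bigr\|
 \le\frac{1+C\gamma}{(1-14\gamma)(1-C\gamma)} .
\]
After enlarging $C$, the right side is at most $1+C\gamma$.
\end{proof}

\section{Utility}\label{app:utility}

\begin{proof}[Proof of Theorem~\ref{thm:residual}]
We keep the notation and events of Appendix~\ref{app:leverage}. Note that $r/\eta=\Lambda L_\ell/\sqrt h=N\varrho$. Let
\[
 R_j=\nabla f_j(w_j)-\nabla f_j(w^*)-H_j^*e_j,
\]
so that $\|R_j\|\le MD_j$ by Lemma~\ref{lem:qsc}. The update rule reads
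\[
 He_j=\frac{e_j-e_{j+1}}\eta-\xi_j-R_j+X_je_j .
\]
Sum over $N_0\le j<N$ and write $\bar e=\bar w-w^*$. This gives
\[
 mH\bar e=\frac1\eta A(e_{N_0}-e_N)-\sum_{j\ge N_0}\xi_j-\sum_{j\ge N_0}R_j+\sum_{j\ge N_0}X_je_j .
\]
We bound each of the four terms by $Cr/\eta$.

The first term is handled by Lemma~\ref{lem:trajectory}. The second equals $\sum_{j<N_0}\xi_j$, and by Lemma~\ref{lem:azuma} its norm is at most $CL_\ell\sqrt{\Lambda N_0}\le Cr/\eta$. The third has norm at most $CM(r^2/\eta+N\eta L_\ell^2)$. This is at most $Cr/\eta$, because $Mr\le1$ and $MN\eta L_\ell^2\le\kappa NhL_\ell=L_\ell/\sqrt h$.

For the fourth term, apply Lemma~\ref{lem:azuma} to the martingale differences $(X_j-\bar X_j)e_j\mathbf 1_{\{\|e_j\|\le Cr\}}$, with the constant of Lemma~\ref{lem:trajectory}. On our event all the indicators equal one. Bound $\sum_j\|\bar X_j\|\,\|e_j\|$ by \eqref{eq:drift}. Together these give the bound $CLr\sqrt{\Lambda N}$. This is at most $Cr/\eta$, since $\eta L\sqrt{\Lambda N}\le\kappa h\sqrt{\Lambda N}=\sqrt\gamma$.

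Thus $\|H\bar e\|\le C\varrho$. Since $M\|\bar e\|\le1$, Lemma~\ref{lem:qsc} applied to $F$ gives
\[
 \|\nabla F(\bar w)+z-H\bar e\|\le3M\langle\bar e,H\bar e\rangle\le3\|H\bar e\| .
\]
This proves the residual bound. The risk bound follows from the strong convexity inequality $F(w)-\min F\le\|\nabla F(w)\|^2/(2\mu)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clt}]
Here $\Lambda=O(\log n)$ and $\gamma\to0$. The second term of \eqref{eq:a}, divided by $G/\sigma$, is $O(\sigma\sqrt{\log n})=o(1)$. This proves the claim about $a$.

Let $\hat H\succeq\mu I$ be the average of $\nabla^2F$ along the segment from $w_\circ$ to $\bar w$. By Theorem~\ref{thm:residual},
\[
 \hat H(\bar w-w_\circ)=-\nabla F(w_\circ)-z+o_P(n^{-1/2}).
\]
The vector $\nabla F(w_\circ)$ is an average of independent, centered, bounded vectors with covariance $\Sigma$, and it is independent of $z$. After multiplication by $\sqrt n$, the right side therefore converges in law to $\mathcal N(0,\Sigma+\sigma_\infty^2I)$. In particular $\bar w\to w_\circ$ in probability. The Hessian of $F$ is $ML$-Lipschitz, so the law of large numbers gives $\hat H\to H_\circ$ in probability. Slutsky's lemma completes the proof. The same argument applies to $w^*(z)$, whose residual is zero.
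\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:logistic}]
By Example~\ref{ex:losses}, $L_\ell=1$ and $d_\mu\le\kappa\le1+2\sqrt n/\nu$. Also $\Lambda=O(\log n)$. Both parameter choices have $K\nu^2\ge C\log^3n$, so $\gamma$ can be made smaller than any prescribed constant.

We have $G/\sigma=\epsilon/(6\sqrt{\log n})$, and the second term of \eqref{eq:a} is $O(n^{-1/4}\sqrt{\log n})$. Hence $a\le\epsilon/(3\sqrt{\log n})$ for large $n$, and
\[
 \delta_a(\epsilon)\le\Phi\bigl(-2\sqrt{\log n}\bigr)\le n^{-2}/2 .
\]
As $(2+e^\epsilon)\beta\le n^{-2}/2$, the privacy claim follows.

For $\|w\|\le1$ we have $\mathcal R_0(\bar w)-\mathcal R_0(w)\le\mathcal R_\mu(\bar w)-\min\mathcal R_\mu+\mu/2$. Combine Lemma~\ref{lem:uniform}, Theorem~\ref{thm:residual} and Markov's inequality for $\|z\|^2$. With probability at least $0.99$, the right side is at most
\[
 C\Bigl(\frac{d\sigma^2}\mu+\frac\Lambda{\mu Kn}+\frac1{\mu n}+\mu\Bigr).
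\]
Each term is $O(\mu)$, because $\mu^2\ge d\sigma^2$, $\mu^2n\ge\nu^2\ge1$ and $K\nu^2\ge\Lambda$.
\end{proof}

\section{External results}\label{app:external}

\begin{lemma}[Matrix Azuma inequality]\label{lem:azuma}
Let $Y_i$ be vectors in $\R^d$ or matrices in $\R^{d\times d}$. Each of the following bounds fails with probability at most $2de^{-3\Lambda}$.
\begin{enumerate}
\item If the $Y_i$ are martingale differences with $\|Y_i\|\le y_i$ for constants $y_i$, then $\|\sum_iY_i\|\le5(\Lambda\sum_iy_i^2)^{1/2}$.
\item Suppose $Y_1,\dots,Y_N$ is a uniform permutation of a list that sums to zero and has norms at most $y$. Then the sum over any $t$ fixed positions has norm at most $10y\sqrt{\Lambda t}$.
\end{enumerate}
\end{lemma}

Theorem~7.1 of \citet{tropp12}, applied to the self-adjoint dilations, gives $\Pr(\|\sum_iY_i\|\ge x)\le2d\exp(-x^2/(8\sum_iy_i^2))$. This is the first statement. For the second, by symmetry consider the first $t<N$ positions. The Doob martingale of their sum has differences $\frac{N-t}{N-i}(Y_i-\E[Y_i\mid Y_1,\dots,Y_{i-1}])$ for $i\le t$. These have norm at most $2y$, so the first statement applies.

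\begin{lemma}[Maurey--Pisier inequality; {\citealp[Theorem~2.2]{pisier86}}]\label{lem:pisier}
Let $X,X'$ be independent standard Gaussian vectors in $\R^d$. If $V:\R^d\to\R^d$ is Lipschitz and $\Psi:\R^d\to[0,\infty)$ is convex, then
\[
 \E\,\Psi\bigl(V(X)-\E V(X)\bigr)\le\E\,\Psi\Bigl(\frac\pi2\,\partial V(X)X'\Bigr).
\]
\end{lemma}

\begin{lemma}[Fast rates for regularized objectives; {\citealp[Theorem~1]{sss08}}]\label{lem:uniform}
Consider the logistic loss with $\|x\|\le1$ and $n$ independent, identically distributed records. With probability at least $1-\delta_S$, simultaneously for all $w\in\R^d$,
\[
 \mathcal R_\mu(w)-\min\mathcal R_\mu
 \le2\bigl(F(w)-\min F\bigr)+\frac{C\bigl(1+\log(1/\delta_S)\bigr)}{\mu n}.
\]
\end{lemma}

\end{document}
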